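\documentclass[10pt,a4paper]{article}
\usepackage{geometry}
\usepackage{amsmath,amssymb,amsthm}

\theoremstyle{plain}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newcommand{\one}{\mathbf{1}}

\title{A short proof of the stability conditions for heterogeneous oligopoly games with quadratic costs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We revisit X.~Li's heterogeneous oligopoly games of two to five firms with price $1/Q$ and identical quadratic costs. We derive by hand the exact conditions under which all eigenvalues at the positive equilibrium lie in the open unit disk, and prove Li's theorem that this stability region grows strictly with each added firm. The Cauchy--Schwarz inequality replaces the Schur--Cohn criterion and the computer algebra of the original proof. The thresholds for two, three and four firms agree with Li's. The five-firm threshold stated by Li is too large, and we correct it.
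\end{abstract}

\section{General Assumptions}

We work in the setting of Li \cite{Li}, which was motivated by \cite{TEXA}. There are $n\ge2$ firms with outputs $q_i$ and total supply $Q=\sum_i q_i$. The price is $1/Q$, and each firm has the cost $cq_i^2$ with the same $c>0$. The marginal profit of firm $i$ is therefore
\[
 f_i=\frac{Q-q_i}{Q^2}-2cq_i=\frac1Q-q_i\Big(\frac1{Q^2}+2c\Big).
\]
Firms with different decision mechanisms are added one at a time, giving four games $T_{GB}$, $T_{GBA}$, $T_{GBAL}$ and $T_{GBALR}$. As in \cite{Li}, an equilibrium is called \emph{locally stable} if all eigenvalues of its Jacobian matrix lie in the open unit disk. The \emph{stability region} of a game is the set of parameters for which its positive equilibrium is locally stable.

The main result of \cite{Li} determines the four regions and shows that each is strictly contained in the next. The proof there generates sixteen polynomial inequalities from the Schur--Cohn criterion and tests them at thirty-three sample points found by cylindrical algebraic decomposition. We observe instead that, to first order, all five mechanisms respond to the same linear expression. One inequality then settles every game, and the thresholds are separated by the numbers $\sqrt2$, $2$ and $\sqrt6$. No result of \cite{Li} is used. Propositions 1 and 3--8 below correspond to the propositions with the same numbers there, with Proposition~7 corrected.

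Two computations serve for all the games. First, at a positive stationary state each mechanism below amounts to $f_i=0$, that is, $q_i(1+2cQ^2)=Q$. So all outputs are equal, and the unique positive equilibrium is given by
\begin{equation}\label{eq:equil}
 2cQ^{*2}=n-1,\qquad q_i=q^*=\frac{Q^*}{n}=\frac1n\sqrt{\frac{n-1}{2c}}.
\end{equation}
Second, put $x_i=q_i-q^*$ and $X=\sum_i x_i$. The linear part of $f_i$ at the equilibrium is
\begin{equation}\label{eq:lin}
 -\frac{X}{Q^{*2}}+\frac{2q^*X}{Q^{*3}}-\Big(\frac1{Q^{*2}}+2c\Big)x_i
 =-\frac{n}{Q^{*2}}\,(x_i+\beta X),\qquad \beta=\frac{n-2}{n^2}.
\end{equation}
A prime denotes a value at period $t+1$, and unprimed values refer to period $t$. We shall see that each of the first four mechanisms linearizes to
\begin{equation}\label{eq:rule}
 x_i'=x_i-d_i(x_i+\beta X)
\end{equation}
for some \emph{speed} $d_i>0$. We compute each speed once, for arbitrary $n$.

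\section{Game of Two Firms}

Firm 1 uses the \emph{gradient adjustment mechanism} $q_1'=q_1+kq_1f_1$, where $k>0$. Since $f_1$ vanishes at the equilibrium, \eqref{eq:lin} gives \eqref{eq:rule} with
\begin{equation}\label{eq:d1}
 d_1=\frac{kq^*n}{Q^{*2}}=\frac{k}{Q^*}=\frac{2k\sqrt c}{\sqrt{2(n-1)}}.
\end{equation}

Firm 2 uses the \emph{best response mechanism} $q_2'=R(Q-q_2)$. Here $R(s)$ is the optimal output when the rivals supply $s>0$, namely the positive root $q$ of
\[
 \frac{s}{(s+q)^2}-2cq=0.
\]
The left side falls from $1/s$ to $-\infty$ with negative derivative, so $R$ is well defined and smooth. Thus $f_2$ vanishes when $q_2$ is replaced by $q_2'$ and the other outputs are held fixed. By \eqref{eq:lin}, this linearizes to $x_2'+\beta(X-x_2+x_2')=0$, which is \eqref{eq:rule} with
\begin{equation}\label{eq:d2}
 d_2=\frac1{1+\beta}.
\end{equation}

The game $T_{GB}$ consists of these two firms. It has no equilibrium with a zero output: $R(s)>0$ for $s>0$, while $q_1=0$ would force $q_2=R(0^+)=0$, where the price is undefined. For $n=2$ we have $\beta=0$, so the Jacobian matrix is $\operatorname{diag}(1-k\sqrt{2c},\,0)$. This proves the following.

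\begin{proposition}\label{prop:two}
The unique equilibrium of $T_{GB}$ has $q_1=q_2=1/\sqrt{8c}$. It is locally stable if and only if $k\sqrt c<K_2:=\sqrt2$.
\end{proposition}

\section{Game of Three Firms}

The game $T_{GBA}$ adds a firm with the \emph{adaptive mechanism} $q_3'=(1-l)q_3+lR(Q-q_3)$, where $0<l\le1$. This firm takes the fraction $l$ of a best response step, so it obeys \eqref{eq:rule} with
\begin{equation}\label{eq:d3}
 d_3=\frac{l}{1+\beta}.
\end{equation}

The Jacobian matrix is now a diagonal matrix plus one of rank one, and the next proposition decides its stability. This criterion is not new. For partial adjustment towards the best response it appears in Bischi, Chiarella, Kopel and Szidarovszky \cite[Chapter~2]{BCKS}, where it is derived from the characteristic polynomial. We give a direct proof by the standard device of symmetrization. Write $\one$ for the column vector of ones.

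\begin{proposition}\label{prop:crit}
Let $b>0$, let $D=\operatorname{diag}(d_1,\dots,d_m)$ with all $d_i>0$, and let
\begin{equation}\label{eq:J}
 J=I-D(I+b\,\one\one^{T}).
\end{equation}
All eigenvalues of $J$ lie in the open unit disk if and only if every $d_i<2$ and
\[
 \sum_{i=1}^m w_i<\frac1b,\qquad\text{where } w_i=\frac{d_i}{2-d_i}.
\]
\end{proposition}

\begin{proof}
The matrix $I-J$ is similar to the symmetric positive definite matrix $S=D^{1/2}(I+b\,\one\one^T)D^{1/2}$. Hence the eigenvalues of $J$ are real and less than $1$. They all exceed $-1$ exactly when $2I-S$ is positive definite. Evaluating this form at $D^{-1/2}x$, we obtain the condition
\begin{equation}\label{eq:form}
 b\Big(\sum_i x_i\Big)^2<\sum_i\frac{2-d_i}{d_i}\,x_i^2\qquad\text{for all real }x\ne0.
\end{equation}
If \eqref{eq:form} holds, the coordinate vectors give $d_i<2$, and then $x=(w_1,\dots,w_m)$ gives $b\sum_i w_i<1$. The converse follows from the Cauchy--Schwarz inequality $(\sum_i x_i)^2\le(\sum_i w_i)(\sum_i x_i^2/w_i)$.
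\end{proof}

\begin{corollary}\label{cor:K}
In \eqref{eq:J}, let $d_1$ be given by \eqref{eq:d1}. Suppose that $0<d_i<1$ for $i\ge2$ and that $\sigma_n:=1/b-\sum_{i\ge2}w_i$ is positive. Then all eigenvalues of $J$ lie in the open unit disk if and only if
\begin{equation}\label{eq:K}
 k\sqrt c<K_n:=\sqrt{2(n-1)}\;\frac{\sigma_n}{1+\sigma_n}.
\end{equation}
\end{corollary}

\begin{proof}
The conditions $d_1<2$ and $d_1/(2-d_1)<\sigma_n$ together say that $d_1<2\sigma_n/(1+\sigma_n)$.
\end{proof}

Note that $w_i<1$ for $i\ge2$, that $K_n$ increases with $\sigma_n$, and that $K_n<\sqrt{2(n-1)}$.

For $T_{GBA}$, the rules \eqref{eq:rule} give the Jacobian matrix \eqref{eq:J} with $b=\beta=1/9$ and $(d_2,d_3)=(9/10,\,9l/10)$. Hence
\[
 \sigma_3=9-\frac9{11}-\frac{9l}{20-9l}=\frac{1800-909\,l}{220-99\,l},
\]
and $\sigma_3>9-2=7$. Corollary~\ref{cor:K} yields the threshold.

\begin{proposition}\label{prop:three}
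The unique positive equilibrium of $T_{GBA}$ has all outputs equal to $1/\sqrt{9c}$. It is locally stable if and only if
\[
 k\sqrt c<K_3=\frac{9\,(200-101\,l)}{2\,(505-252\,l)}.
\]
\end{proposition}

\begin{proposition}\label{prop:23}
The stability region of $T_{GBA}$ strictly contains that of $T_{GB}$.
\end{proposition}

\begin{proof}
Since $\sigma_3>7$, we have $K_3>2\cdot\frac78>\sqrt2=K_2$.
\end{proof}

\section{Game of Four Firms}

The game $T_{GBAL}$ adds a firm that uses the \emph{local monopolistic approximation} (LMA) \cite{Tuinstra,BNS}. It maximizes its profit against the tangent line of the price function at $Q$, with the rivals' outputs held fixed. This gives
\[
 q_4'=\frac{Q+q_4}{2(1+cQ^2)}=q_4+\frac{Q^2}{2+2cQ^2}\,f_4 .
\]
At the equilibrium $f_4=0$ and $2+2cQ^{*2}=n+1$. By \eqref{eq:lin}, the firm obeys \eqref{eq:rule} with
\begin{equation}\label{eq:d4}
 d_4=\frac n{n+1}.
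\end{equation}
For $n=4$ the Jacobian matrix is \eqref{eq:J} with $b=\beta=1/8$ and $(d_2,d_3,d_4)=(8/9,\,8l/9,\,4/5)$. Hence
\[
 \sigma_4=8-\frac45-\frac{4l}{9-4l}-\frac23=\frac{882-452\,l}{135-60\,l},
\]
and $\sigma_4>8-3=5$. We apply Corollary~\ref{cor:K} again.

\begin{proposition}\label{prop:four}
The unique positive equilibrium of $T_{GBAL}$ has all outputs equal to $\sqrt{3/(32c)}$. It is locally stable if and only if
\[
 k\sqrt c<K_4=\frac{2\sqrt6\,(441-226\,l)}{1017-512\,l}.
\]
\end{proposition}

\begin{proposition}\label{prop:34}
The stability region of $T_{GBAL}$ strictly contains that of $T_{GBA}$.
\end{proposition}

\begin{proof}
Since $\sigma_4>5$, we have $K_4>\sqrt6\cdot\frac56>2>K_3$.
\end{proof}

\section{Game of Five Firms}

The game $T_{GBALR}$ adds a \emph{rational player}, who responds to the rivals' current outputs:
\[
 q_5'=R(q_1'+q_2'+q_3'+q_4').
\]
As in \cite{Li}, we eliminate this firm. We have $f_5=0$ after every step, so by \eqref{eq:lin} the $5\times5$ Jacobian matrix maps into the hyperplane $x_5+\beta X=0$. Its eigenvalues are therefore $0$ and those of its restriction to this hyperplane. There $(1+\beta)X=x_1+\dots+x_4$, so
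\begin{equation}\label{eq:rational}
 \beta X=b\,(x_1+\dots+x_4),\qquad\text{where }\ \frac1b=\frac1\beta+1 .
\end{equation}
By \eqref{eq:rule}, the restriction is again the matrix \eqref{eq:J} in the coordinates $x_1,\dots,x_4$.

For $n=5$ we have $\beta=3/25$, $1/b=28/3$ and $(d_2,d_3,d_4)=(25/28,\,25l/28,\,5/6)$. Hence
\[
 \sigma_5=\frac{28}3-\frac{25}{31}-\frac{25l}{56-25l}-\frac57=\frac{5086}{651}-\frac{25l}{56-25l}.
\]
This is smallest at $l=1$, so $\sigma_5\ge4561/651>7$. Corollary~\ref{cor:K} gives the last threshold.

\begin{proposition}\label{prop:five}
The unique positive equilibrium of $T_{GBALR}$ has all outputs equal to $\sqrt{2/(25c)}$. It is locally stable if and only if
\[
 k\sqrt c<K_5=\frac{\sqrt2\,(284816-143425\,l)}{160636-79850\,l}.
\]
\end{proposition}

\begin{proposition}\label{prop:45}
The stability region of $T_{GBALR}$ strictly contains that of $T_{GBAL}$.
\end{proposition}

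\begin{proof}
Since $\sigma_5>7$, we have $K_5>\sqrt8\cdot\frac78=\sqrt{49/8}>\sqrt6>K_4$.
\end{proof}

Proposition~7 of \cite{Li} states the threshold $10172\sqrt2/5737$ instead of $K_5$. The difference comes from the third row of the reduced Jacobian matrix, equation (37) there. It is printed as $(0,0,1-25l/28,0)$, whereas \eqref{eq:J} gives
\[
 \Big(-\frac{75l}{784},\ -\frac{75l}{784},\ 1-\frac{775l}{784},\ -\frac{75l}{784}\Big).
\]
The other three rows agree. With the printed row, the eigenvalue $1-25l/28\in(0,1)$ splits off. Corollary~\ref{cor:K} then applies to firms 1, 2 and 4 with $\sigma_5=5086/651$, and returns exactly $10172\sqrt2/5737$. That number is thus the correct threshold for the printed matrix. For the game itself it is the limit of $K_5$ as $l\to0$, and it exceeds $K_5$ for every $l\in(0,1]$.

For example, $(k,l,c)=(44/25,\,1,\,2)$ satisfies the condition stated in \cite{Li}. Here $d_1=44/25$ and
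\[
 \sum_i w_i=\frac{22}3+\frac{25}{31}+\frac{25}{31}+\frac57>\frac{28}3=\frac1b .
\]
So \eqref{eq:form} is strictly reversed at $x=(w_1,\dots,w_4)$. The Jacobian matrix has an eigenvalue below $-1$, and the equilibrium is unstable.

\section{Concluding Remarks}

The proof is now complete. For all $l\in(0,1]$ the exact thresholds for $k\sqrt c$ satisfy
\[
 K_2=\sqrt2<K_3<2<K_4<\sqrt6<K_5<\sqrt8 .
\]
In particular, the inclusions persist even if $l$ differs from one game to the next. Like \cite{Li}, we do not study the nonlinear dynamics exactly at a threshold.

Although it is not needed above, formula \eqref{eq:K} also shows that the enlargement depends neither on the order of entry nor on stopping at five firms.

\begin{proposition}\label{prop:all}
Under the assumptions of Section~1, consider games with exactly one gradient firm and at most one rational firm, where every other firm is a best response, LMA or adaptive firm, the last with its own $l\in(0,1]$. If one such game arises from another by adding a firm, with the incumbents' parameters unchanged, then its threshold for $k\sqrt c$ is strictly larger.
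\end{proposition}

\begin{proof}
The speeds and the elimination leading to \eqref{eq:rational} are valid for every $n$. For $n=2$ we have $\beta=0$, and the eigenvalues are $1-k\sqrt{2c}$ and a number in $[0,1)$. So $K_2=\sqrt2$. For $n\ge3$, by \eqref{eq:rational} we may keep $1/\beta$ in place of $1/b$ if we assign $w_i=-1$ to a rational firm. Then
\[
 U_n:=1+\sigma_n=\frac{4(n-1)}{n-2}+\sum_{i=2}^n(1-w_i)>4,\qquad K_n=\sqrt{2(n-1)}\Big(1-\frac1{U_n}\Big).
\]
In particular $U_3>8$, so $K_3>7/4>K_2$.

Each term of $(n-1)U_n$ increases with $n\ge3$. The first is $4(n+1/(n-2))$, and that of a rational firm is $2(n-1)$. For any other firm,
\[
 \frac{2}{(n-1)(1-w_i)}=\frac1{n-1}+\frac1{(n-1)(1-d_i)}.
\]
Here $(n-1)(1-d_i)$ is positive and increasing: it equals $\frac{n-1}{n+1}$ for an LMA firm, and $(1-l)(n-1)+l\,\frac{n-2}{n+2}$ for an adaptive or best response ($l=1$) firm. The entrant contributes a further positive term, so $nU_{n+1}>(n-1)U_n$. Consequently
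\[
 \frac{1-1/U_{n+1}}{1-1/U_n}>1-\frac1{(n-1)(U_n-1)}>1-\frac1{3(n-1)},
\]
and for $n\ge3$ we obtain
\[
 \frac{K_{n+1}^2}{K_n^2}>\frac n{n-1}\Big(1-\frac2{3(n-1)}\Big)\ge1.\qedhere
\]
\end{proof}

\end{document}
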